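\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Dist}{\mathsf{Dist}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\piR}{\pi_{\mathrm{RLHF}}}
\newcommand{\piB}{\pi_{\mathrm{Borda}}}

\title{A Short Proof that RLHF is a Decent Utilitarian Aligner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement Learning from Human Feedback (RLHF) fits one reward to users who
disagree, and its distortion measures the resulting loss in average utility.
\citet{oko} proved that RLHF with reward clipping has distortion
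$O((\min\{e^B\tau,B,B/\tau\}+1)\beta)$. Here $\beta$ is the Bradley--Terry
temperature, $\tau$ is the KL budget, and $B$ bounds the log density ratio of the
data distribution to the reference policy. We give a short, self-contained proof
of this theorem, for the same algorithm and with better constants. A product
formula for the difference of two sigmoids shows that a shift of the clipped
reward is comparable to the average utility on every instance. One chain of
inequalities then gives the bound for all KL budgets at once.
\end{abstract}

\section{Introduction}

RLHF learns a reward from pairwise comparisons and maximizes it near a reference
policy \citep{christiano,ouyang}. When users have different utilities, the learned
reward is not their average. \citet{golz} measure the cost by the
\emph{distortion}, the ratio of the best feasible average utility to the one
attained, and show that it can be exponential in the temperature $\beta$.
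The main theorem of \citet[Theorem~4.1]{oko} limits this failure: after reward
clipping, the distortion is at most linear in $\beta$ and in the distribution
mismatch $B$.

Their proof is long. It replaces each user's utility by a truncated
\emph{effective utility}, divides the instances into three classes, and treats
three ranges of the KL budget in each class. The classes are needed because their
upper bound on the reward is proved only when large utilities are rare under the
data distribution. This suggests a question:
\begin{center}
\emph{Is there one comparison between reward and utility that holds on every instance?}
\end{center}

\subsection{Our Contributions}

We give such a comparison and derive the full theorem from it; see
Table~\ref{tab:compare}. Let $U$ be the average utility and $\mu$ the data
distribution. We show that subtracting a constant from the clipped reward gives a
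function $g\ge0$ with
\begin{equation}\label{eq:idea}
 g(x)\lesssim\beta\,U(x)
 \qquad\text{and}\qquad
 U(x)\lesssim g(x)+\E_{y\sim\mu}[g(y)]
 \qquad\text{for every alternative }x.
\end{equation}
\begin{itemize}
\item Section~\ref{sec:social} proves \eqref{eq:idea} with a shifted Borda score
in place of $g$. This already gives linear distortion when there is no KL
constraint.
\item Section~\ref{sec:align} transfers \eqref{eq:idea} to the clipped reward,
which is the new step, and deduces the main theorem from two elementary
properties of the KL ball.
\end{itemize}
All proofs are given in full, and none relies on a cited result.

\begin{table}[t]
\centering\small
\caption{The two proofs of Theorem~\ref{thm:main}. The clipping window has width $2c$.}
\label{tab:compare}
\begin{tabular}{lcc}
\toprule
 & \citet{oko} & This paper\\
\midrule
Lemmas used & 13 & 5\\
Classes of instances & three, one theorem each & one two-line distinction\\
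Ranges of $\tau$ & three & one\\
Leading constant $C_2$ & $O(c^{-9})$ & $448\,c^{-4}$\\
Additive constant & $4$ & $3$\\
Range of $c$ & $(0,1/316]$ & $(0,1/2]$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\paragraph{Distortion in social choice theory.}
Distortion was introduced by \citet{procaccia}. Under Bradley--Terry comparisons,
\citet{golz} placed the distortion of the Borda rule between $(1-o(1))\beta$ and
$O(\beta^2)$. Linear upper bounds were proved by \citet[Theorem~3.1]{oko} and by
\citet[Theorem~7.1]{alipour}. The latter obtain the asymptotically sharp value
$\beta\frac{1+e^{-\beta}}{1-e^{-\beta}}$ from pointwise estimates on the sigmoid,
and our warm-up is in the same spirit. These results use only the order of the
rewards, whereas under a KL constraint their sizes matter too.

\paragraph{Utilitarian analysis of alignment methods.}
The closest work is \citet{oko}, whose proof of Theorem~\ref{thm:main} is the only
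earlier one we know. We keep several of their ideas: sandwiching the reward,
subtracting the win rate of a zero-utility alternative, the estimate
$r_{\min}\ge-c$, mixing $\mu$ into the reference policy, and comparing the optimal
policy with a constant multiple of the RLHF policy. For Nash learning from human
feedback, \citet{golz} prove the optimal distortion bound, and \citet{brodkey}
extend that guarantee to overlapping groups of users.

\paragraph{Standard tools.}
The first-order condition in Lemma~\ref{lem:foc} is classical.
\citet{siththaranjan} use it to relate RLHF to the Borda rule, and \citet{halpern}
survey its history. Lemma~\ref{lem:ball}(i) is a variant of the multiplicative
change of measure for the Hellinger distance in \citet[Lemma~A.11]{foster}.

\section{Problem Setting}\label{sec:setting}

We use the model of \citet{oko} without change. There is a finite set $A$ of
alternatives, and a user is a utility vector $u\in[0,1]^A$ drawn from a
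distribution $\mathcal D$. The average utility of $x$ is
$U(x)=\E_{u\sim\mathcal D}[u(x)]$. For a function $f$ and a nonnegative measure
$\nu$ on $A$, write $f(\nu)=\sum_x\nu(x)f(x)$. Also write $t_+=\max\{t,0\}$.

\paragraph{Generation of preference data.}
Two alternatives $x,y$ are drawn independently from a distribution $\mu$ with full
support. An independent random user prefers $x$ with probability
\[
 P(x,y)=\E_{u\sim\mathcal D}\big[\sigma(\beta u(x)-\beta u(y))\big],
 \qquad \sigma(t)=\frac1{1+e^{-t}},\quad\beta\ge1.
\]

\paragraph{Reward estimation.}
In the large-sample limit, the learned reward $\bar r\in\mathbb R^A$ maximizes
\[
 \mathcal L(\tilde r)=\E_{x,y\sim\mu}\big[P(x,y)\log\sigma(\tilde r(x)-\tilde r(y))\big].
\]
Define
\[
 F(t)=\E_{y\sim\mu}\big[\sigma(t-\bar r(y))\big].
\]
This is a strictly increasing, $\frac14$-Lipschitz bijection from $\mathbb R$ to
$(0,1)$. The free additive constant in $\bar r$ is chosen so that
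\begin{equation}\label{eq:norm}
 F(0)=\E_{u\sim\mathcal D,\,y\sim\mu}\big[\sigma(-\beta u(y))\big].
\end{equation}
Since $\sigma(t)+\sigma(-t)=1$, exchanging $x$ and $y$ gives
\begin{equation}\label{eq:half}
 \E_{x\sim\mu}\big[F(\bar r(x))\big]=\tfrac12 .
\end{equation}

\paragraph{Reward clipping.}
Given thresholds $r_{\min}<r_{\max}$, the clipped reward is
\[
 r(x)=\max\{\min\{\bar r(x),r_{\max}\},r_{\min}\}.
\]

\paragraph{Policy optimization.}
In the \emph{AI alignment setting}, the feasible set is
$\Pi=\{\pi\in\Delta(A):\KL(\pi\|\piref)\le\tau\}$ for a reference policy $\piref$
and a budget $\tau>0$, and $\piR$ is any maximizer of $r(\pi)$ over $\Pi$.

\begin{assumption}[Distribution mismatch]\label{ass:B}
The quantity $B=\max_{x\in A}\log\frac{\mu(x)}{\piref(x)}$ is finite.
\end{assumption}

Note that $B\ge0$. In the \emph{social choice setting}, $\Pi=\Delta(A)$, there is
no clipping, and $\piB$ is any maximizer of $\bar r(\pi)$.

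\paragraph{Distortion.}
In both settings, $\Dist(\hat\pi)=\max_{\pi\in\Pi}U(\pi)/U(\hat\pi)$. We prove each
bound $\Dist(\hat\pi)\le D$ in the form $U(\pi)\le D\,U(\hat\pi)$ for all
$\pi\in\Pi$.

\section{Warm-up: Social Choice Setting}\label{sec:social}

\begin{theorem}\label{thm:borda}
In the social choice setting, $\Dist(\piB)\le4\beta$.
\end{theorem}

This implies Theorem~3.1 of \citet{oko}. The bound is not new, since
\citet{alipour} have a better constant. We include it because it follows in one
line from the three lemmas below, which are all needed for the main theorem.

\subsection{Proof of Theorem~\ref{thm:borda}}

\subsubsection{Shifted Borda Score}

Let $G(p,q)=\sigma(p-q)-\sigma(-q)$. This is the gain in winning probability
against an opponent of strength $q$ when one's own strength rises from $0$ to $p$.

\begin{lemma}\label{lem:sigmoid}
For all $p,q\ge0$,
\[
 \tfrac14\,\sigma(p-q)\min\{p,1\}\;\le\;G(p,q)\;\le\;\tfrac14\,p .
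\]
\end{lemma}
\begin{proof}
The upper bound holds because $\sigma'\le\frac14$. For the lower bound, factor
\begin{equation}\label{eq:product}
 G(p,q)=\frac{e^p}{e^p+e^q}-\frac1{1+e^q}
 =\frac{e^q(e^p-1)}{(e^p+e^q)(1+e^q)}
 =\sigma(p-q)\,\sigma(q)\,(1-e^{-p}),
\end{equation}
and use $\sigma(q)\ge\frac12$ and $1-e^{-p}\ge\frac p{1+p}\ge\frac12\min\{p,1\}$.
\end{proof}

The \emph{shifted Borda score} of $x$ is its win rate against $\mu$ minus that of
an alternative with zero utility:
\[
 s(x)=\E_{u\sim\mathcal D,\,y\sim\mu}\big[G(\beta u(x),\beta u(y))\big]\ge0 .
\]
The same score can be computed from the learned reward.

\begin{lemma}\label{lem:foc}
For all $x\in A$,
\[
 s(x)=F(\bar r(x))-F(0)=\E_{y\sim\mu}\big[G(\bar r(x),\bar r(y))\big].
\]
Consequently, $\bar r\ge0$ and $s(\mu)=\frac12-F(0)$.
\end{lemma}
\begin{proof}
Using $(\log\sigma)'(t)=\sigma(-t)$ and $P(y,x)=1-P(x,y)$, the derivative of
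$\mathcal L$ in coordinate $x$ at $\bar r$ is
\begin{align*}
 0&=\mu(x)\,\E_{y\sim\mu}\big[P(x,y)\,\sigma(\bar r(y)-\bar r(x))
      -P(y,x)\,\sigma(\bar r(x)-\bar r(y))\big]\\
  &=\mu(x)\big(\E_{y\sim\mu}[P(x,y)]-F(\bar r(x))\big).
\end{align*}
Thus $F(\bar r(x))=\E_{y\sim\mu}[P(x,y)]$, and subtracting \eqref{eq:norm} gives the
first equality. The second holds by definition. Finally, $\bar r\ge0$ because
$s\ge0$ and $F$ is strictly increasing, and the value of $s(\mu)$ comes from
\eqref{eq:half}.
\end{proof}

\subsubsection{Score Sandwich}

\begin{lemma}\label{lem:score}
For all $x\in A$,
\[
 s(x)\le\tfrac\beta4\,U(x)
 \qquad\text{and}\qquad
 U(x)\le8\big(s(x)+s(\mu)\big).
\]
\end{lemma}
\begin{proof}
Put $p=\beta u(x)$ and $q=\beta u(y)$, with $u\sim\mathcal D$ and $y\sim\mu$.
The first claim is the expectation of $G(p,q)\le p/4$. For the second,
Lemma~\ref{lem:sigmoid} gives $8G(p,q)\ge\min\{p,1\}$ if $p\ge q$, and
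$8G(q,q)\ge\min\{q,1\}\ge\min\{p,1\}$ if $p<q$. Both terms are nonnegative and
$\beta\ge1$, so
\[
 u(x)\le\min\{p,1\}\le8\big(G(p,q)+G(q,q)\big).
\]
Take expectations. By \eqref{eq:norm} and Lemma~\ref{lem:foc},
$\E[G(q,q)]=\frac12-F(0)=s(\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:borda}]
By Lemma~\ref{lem:foc}, $\piB$ is supported on maximizers of $s$. Hence
Lemma~\ref{lem:score} gives $U(x)\le16\,s(\piB)\le4\beta\,U(\piB)$ for every $x$.
\end{proof}

\section{AI Alignment Setting}\label{sec:align}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:B} hold, and let $\tau>0$ and $0<c\le\frac12$. Define the
clipping thresholds by
\[
 F(r_{\min})=\frac12-\frac{c^3}{16},\qquad r_{\max}=r_{\min}+2c .
\]
Then every maximizer $\piR$ of the clipped reward over $\Pi$ satisfies
\[
 \Dist(\piR)\le\frac{448}{c^4}\,(K+1)\,\beta+3,
 \qquad\text{where }K=\min\{e^B\tau,\;B,\;B\tau^{-1}\}.
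\]
\end{theorem}

\paragraph{Relation to the original statement.}
Theorem~4.1 of \citet{oko} uses the same thresholds with $0<c\le\frac1{316}$. It
asserts the bound $C_2(K+1)\beta+4$ with $C_2$ polynomial in $c^{-1}$.
Theorem~\ref{thm:main} therefore contains it, with $C_2=448c^{-4}$.

\paragraph{Where the proof becomes shorter.}
To bound the reward by the utility, one needs a lower bound on
$F(\bar r(x))-F(0)$. \citet{oko} obtain it from the slope of $\sigma$ near the
origin. This requires most rewards to be small, so other instances need other
arguments. The factorization \eqref{eq:product} requires only that the win rate
$F(\bar r(x))$ be bounded below. The definition of $r_{\min}$ guarantees this for
every alternative that is not clipped from below.

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Reward Sandwich}

Set
\[
 a=\max\{r_{\min},0\},\qquad g(x)=r(x)-a .
\]
Since $a$ is a constant, $\piR$ also maximizes $g(\pi)$ over $\Pi$.

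\begin{lemma}\label{lem:reward}
For all $x\in A$,
\[
 0\le g(x)\le4\beta\,U(x)
 \qquad\text{and}\qquad
 U(x)\le\frac{16}{c^4}\big(g(x)+g(\mu)\big).
\]
\end{lemma}
\begin{proof}
By $\bar r\ge0$ and Lemma~\ref{lem:sigmoid},
\[
 F(-c)\le\sigma(-c)=\tfrac12-G(c,c)\le\tfrac12-\tfrac c8<F(r_{\min}).
\]
So $r_{\min}>-c$, and $w:=r_{\max}-a=\min\{2c,\,r_{\min}+2c\}$ lies in $[c,1]$.
As $\bar r$ and $r_{\max}$ are nonnegative, clipping from below at $r_{\min}$ is the
same as clipping from below at $a$. Therefore
\begin{equation}\label{eq:g}
 g(x)=\min\{(\bar r(x)-a)_+,\;w\}\ge0 .
\end{equation}

\emph{Upper bound on $g$.}
We may assume $g(x)>0$. Then $\bar r(x)>r_{\min}$, so $F(\bar r(x))\ge\frac14$.
Also, $g(x)\le\min\{\bar r(x),1\}$ by \eqref{eq:g}. Lemmas~\ref{lem:score},
\ref{lem:foc} and~\ref{lem:sigmoid}, in this order, give
\[
 \tfrac\beta4\,U(x)\ge s(x)
 =\E_{y\sim\mu}\big[G(\bar r(x),\bar r(y))\big]
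 \ge\tfrac14\,F(\bar r(x))\min\{\bar r(x),1\}
 \ge\tfrac1{16}\,g(x).
\]

\emph{Upper bound on $U$.}
The function $F$ is increasing, is $1$-Lipschitz, and takes values in $(0,1)$.
Together with \eqref{eq:g} and $c\le w\le1$, this gives
\begin{equation}\label{eq:lip}
 F(\bar r(x))-F(a)\le\min\{(\bar r(x)-a)_+,\;1\}\le g(x)/c
 \qquad\text{for all }x\in A.
\end{equation}
If $a=0$, then \eqref{eq:lip} says $s\le g/c$, and Lemma~\ref{lem:score} gives
$U(x)\le\frac8c(g(x)+g(\mu))$.
If $a=r_{\min}$, then averaging \eqref{eq:lip} over $\mu$ and using \eqref{eq:half}
gives $\frac{c^3}{16}\le g(\mu)/c$, so $U(x)\le1\le\frac{16}{c^4}g(\mu)$.
Either bound implies the claim.
\end{proof}

\subsubsection{Two Properties of the KL Ball}

It remains to control the term $g(\mu)$, although $\mu$ may be infeasible. Part~(i)
of the next lemma lets us pay this term on a mass of only $O(\min\{\tau,1\})$.
Part~(ii) bounds the resulting cost.

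\begin{lemma}\label{lem:ball}
Under Assumption~\ref{ass:B}, the following hold.
\begin{enumerate}
\item[(i)] For all $\pi,\pi'\in\Pi$, \ $\sum_x(\pi(x)-3\pi'(x))_+\le6\min\{\tau,1\}$.
\item[(ii)] For all $f\colon A\to[0,\infty)$, \
$\min\{\tau,1\}\,f(\mu)\le(K+1)\max_{\pi\in\Pi}f(\pi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write $\sqrt\pi=\sqrt{\pi'}+(\sqrt\pi-\sqrt{\piref})+(\sqrt{\piref}-\sqrt{\pi'})$.
By Cauchy--Schwarz, pointwise on $A$,
\[
 (\pi-3\pi')_+\le3(\sqrt\pi-\sqrt{\piref})^2+3(\sqrt{\pi'}-\sqrt{\piref})^2 .
\]
Since $1-z\le-\log z$,
\[
 \sum_x\big(\sqrt{\pi(x)}-\sqrt{\piref(x)}\big)^2
 =2\,\E_{x\sim\pi}\Big[1-\sqrt{\piref(x)/\pi(x)}\Big]
 \le\KL(\pi\|\piref)\le\tau,
\]
and likewise for $\pi'$. So the sum in (i) is at most $6\tau$. It is also at most
$\sum_x\pi(x)=1$.

(ii) Let $V=\max_{\pi\in\Pi}f(\pi)$ and $\lambda=\tau/(\tau+B)$. By convexity,
\[
 \KL\big(\lambda\mu+(1-\lambda)\piref\,\big\|\,\piref\big)
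 \le\lambda\,\KL(\mu\|\piref)\le\lambda B\le\tau .
\]
The mixture is thus feasible, so $\lambda f(\mu)\le V$. Moreover,
$\mu\le e^B\piref$ and $\piref\in\Pi$ give $f(\mu)\le e^BV$. Hence
\[
 \min\{\tau,1\}\,f(\mu)
 \le\min\{\tau,1\}\min\{e^B,\,1+B/\tau\}\,V
 \le\min\big\{e^B\tau,\;1+\min\{B,B/\tau\}\big\}\,V,
\]
which is at most $(K+1)V$.
\end{proof}

\subsubsection{Putting It All Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\pi\in\Pi$, and let $\nu=(\pi-3\piR)_+$ have total mass $|\nu|$. Since
$\nu\le\pi$ and $g\ge0$, the optimality of $\piR$ gives
$g(\nu)\le g(\pi)\le g(\piR)$. Lemma~\ref{lem:ball} gives
$|\nu|\,g(\mu)\le6(K+1)\,g(\piR)$. Using $\pi\le3\piR+\nu$ and both halves of
Lemma~\ref{lem:reward},
\begin{align*}
 U(\pi)-3\,U(\piR)\le U(\nu)
 &\le\frac{16}{c^4}\big(g(\nu)+|\nu|\,g(\mu)\big)\\
 &\le\frac{16}{c^4}\cdot7(K+1)\,g(\piR)
 \le\frac{448}{c^4}\,(K+1)\,\beta\,U(\piR).\qedhere
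\end{align*}
\end{proof}

\section{Discussion}

The proof separates the two sources of distortion. The factor $\beta$ enters once,
through $s\le\frac\beta4U$. The mismatch enters once, through
Lemma~\ref{lem:ball}(ii).

The last step uses nothing about the reward beyond the sandwich. If $0\le f\le LU$
and $U\le M(f+f(\mu))$ pointwise, the same lines show that every maximizer of $f$
over $\Pi$ has distortion at most $7LM(K+1)+3$. For example,
Lemma~\ref{lem:score} allows $f=s$. So maximizing the win rate against $\mu$, which
is the KL-constrained form of the IPO objective of \citet{azar}, has distortion at
most $14(K+1)\beta+3$ without any clipping.

\citet{oko} also give lower bounds, and an $O(\beta^2)$ bound for unclipped rewards
when $\mu=\piref$. Those are separate theorems, and we do not reprove them here.

\end{document}
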